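# Read-four Formulas Cannot Be Learned Efficiently from Statistical Queries on the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schapire showed that read-once formulas over {AND, OR, NOT}, and a probabilistic generalization of them, can be learned on product distributions from moments of order two. He asked whether the method extends to formulas that are not read-once. This paper gives three negative answers, all for the uniform distribution. First, read-twice formulas are not determined, even approximately, by their moments of any fixed order. Second, read-four formulas cannot be weakly learned with polynomially many statistical queries of inverse-polynomial tolerance. These two results are unconditional. Third, assume that no fixed polynomial time bound suffices to learn parities of every constant size at a positive constant noise rate, even a rate that depends on the size. Then no polynomial-time algorithm learns probabilistic read-four formulas, or weakly learns Boolean read-five formulas, from random examples.

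**Keywords:** computational learning theory, read-once formulas, bounded-read formulas, statistical queries, uniform distribution, noisy parity

## 1. Introduction

This paper proves lower bounds for learning formulas in which each variable occurs a bounded number of times. (A formula is *read-$r$* if no variable occurs more than $r$ times.) The examples are always drawn from the uniform distribution.

Schapire (1994) gave a polynomial-time algorithm for read-once formulas on any product distribution. It applies to Boolean formulas and to a class of probabilistic formulas that he called *real formulas*. All that it uses about the target $f$ is estimates of $\mathbf E[f]$, $\mathbf E[fx_i]$ and $\mathbf E[fx_ix_j]$. Among his open problems are whether the method applies to formulas that are not read-once, and whether good lower bounds can be proved for such distribution-specific problems.

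There are reasons to hope for an extension to every constant $r$. Hancock and Mansour (1991) learn monotone read-$r$ DNF formulas on product distributions. Moreover, the usual source of hardness on the uniform distribution is the parity of a growing number of bits, and by the theorem of Khrapchenko (1971) a read-$r$ formula cannot compute the parity of more than $r$ bits.

Earlier hardness results do not decide the matter. Read-once formulas are cryptographically hard to learn on arbitrary distributions (Kearns and Valiant, 1994), and read-thrice formulas remain so with membership queries (Angluin and Kharitonov, 1995). These reductions rely on a distribution that supplies equal copies of each bit. For the uniform distribution there are cryptographic lower bounds (Kharitonov, 1993; Daniely and Vardi, 2021) and statistical query lower bounds (Blum et al., 1994; Feldman, Lee and Servedio, 2011); see also Vardi (2026) on juntas and decision trees. None of these bounds the number of reads by an absolute constant. Dachman-Soled et al. (2015) prove a statistical query lower bound for read-once formulas, but only with adversarially corrupted labels. We know of no earlier superpolynomial lower bound for learning read-$r$ formulas over {AND, OR, NOT} from noise-free uniform examples, for any constant $r$.

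We prove three results.

- The method of moments stops exactly at read-once formulas. For every $d$, two different read-twice formulas of size $\mathrm{poly}(d)$ have the same moments through order $d$. For larger read-twice formulas, these moments do not suffice to reach any fixed error below $1/2$ (Theorem 1).
- Weakly learning read-four Boolean formulas takes $n^{(\log n)^{\Omega(1)}}$ statistical queries, or tolerance $n^{-(\log n)^{\Omega(1)}}$ (Theorem 2). For read-five formulas the exponent is $\Omega(\sqrt{\log n})$ (Corollary 1).
- A polynomial-time learner of any kind for read-four real formulas, or a weak learner for read-five Boolean formulas, would learn noisy parities of $k$ bits in time $O(n^b)$ with $b$ independent of $k$. In the Boolean case the noise rate is a positive constant depending on $k$ (Theorem 3).

The main construction is the pair of read-twice formulas. A variable that occurs twice can be forced to equal another variable, but this uses both of its occurrences and leaves none with which to compute. We instead use one occurrence to constrain the variable from one side only, and we hide from every small set of variables whether the constraint is in force.

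Several ingredients are borrowed. Lemma 1 is an efficiently computable form of the smooth dual witnesses of Razborov and Sherstov (2010) and Sherstov and Wu (2019), and it uses their device of moving mass onto a Hamming ball. Lemma 3 is in the spirit of the private circuits of Ishai, Sahai and Wagner (2003), and uses the masked sums of Chaum (1988). Testing a shared bit with an AND gate comes from visual secret sharing (Naor and Shamir, 1994; Bogdanov et al., 2016). In Section 4.2, the idea of generating noise recursively is that of Ding, Jain and Komargodski (2025).

## 2. Preliminaries

A *Boolean formula* is a formula over {AND, OR, NOT}. Its *size* is the number of occurrences of variables. A *real formula* is built from MUL gates, which multiply their inputs, and LIN gates, which compute affine functions mapping $[0,1]^k$ into $[0,1]$. An instance $x$ of a real formula $f$ receives label 1 with probability $f(x)$. We interpret $p\wedge q$, $\neg p$ and $p\vee q$ as $pq$, $1-p$ and $1-(1-p)(1-q)$. Thus a read-$r$ Boolean formula is also a read-$r$ real formula.

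Expectations are over uniform inputs unless stated otherwise, and $\log$ is to base two. We write $f^\pm=2f-1$, and $[P]$ for the indicator of a statement $P$. Bit strings are identified with sets when convenient.

A function is *$d$-local* if it depends on at most $d$ variables. A function $\psi$ is *$d$-null* if $\mathbf E[\psi\varphi]=0$ for every $d$-local $\varphi$. Equivalently, its Fourier coefficients $\hat\psi(S)$ vanish for $|S|\le d$. The *moments of $f$ through order $d$* are the numbers $\mathbf E[f\prod_{i\in S}x_i]$ with $|S|\le d$. Two functions share these moments exactly when their difference is $d$-null.

The *error* of a hypothesis $h$ with values in $[0,1]$ is $\mathbf E|h-f|$. A class is learned *with a model of probability* in polynomial time if error $\epsilon$ is reached, with probability at least $2/3$, in time polynomial in $n$ and $1/\epsilon$. A Boolean class is *weakly learned* in polynomial time if, for some constant $b_0$ and all large $n$, error $1/2-n^{-b_0}$ is reached with probability at least $2/3$ in time $n^{b_0}$. Hypotheses must be evaluable in polynomial time.

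A *statistical query* (Kearns, 1998) consists of a function $q:\{0,1\}^n\times\{0,1\}\to[-1,1]$ and a tolerance $\tau$. Any number within $\tau$ of $\mathbf E[q(x,f(x))]$ is a valid answer. Schapire's algorithm is a statistical query algorithm.

Finally, the usual balanced recursion gives a formula for the parity of $k$ bits in which negations occur only at the leaves and each variable occurs at most $2k$ times. We call it the *parity formula*.

## 3. The construction

Fix $d\ge1$. We construct mutually exclusive read-twice formulas $A$ and $B$ for which $A-B$ is $d$-null. There are three stages.

In Stage I, we find a read-once formula $F$ and a weighting of its inputs under which no $d$ inputs carry information about the output. In Stage II, we show that the satisfying assignments of a read-twice formula can realize a prescribed weighting while revealing little about the string chosen. In Stage III, we attach such a formula to the inputs of $F$, using only one further occurrence of each input.

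We will need to keep track of sizes. A nonnegative function $W$ on strings of length $\mathrm{poly}(d)$ is a *circuit weight* if
$$W(u)=c\cdot|\{\omega:\Gamma(u,\omega)=1\}|$$
for some $c>0$ and some circuit $\Gamma$ with $\mathrm{poly}(d)$ inputs and gates. It suffices that $W(u)$ be a positive multiple of the average over $\omega$ of a nonnegative integer $Q(u,\omega)$ computed by such a circuit. Indeed, we can append an integer $\omega'\ge0$ to $\omega$ and accept when $\omega'<Q(u,\omega)$.

Throughout Stages I to III, let $m=d+1$.

### 3.1. Stage I: weighting the inputs of a read-once formula

**Lemma 1** *There are a read-once Boolean formula $F$ on $N=O(d^4)$ variables and a strictly positive function $\nu$ on $\{0,1\}^N$ such that $\nu F^\pm$ is $d$-null. Moreover, $\nu(y)$ is the average over $\omega\in\{0,1\}^{2N}$ of an integer $Q(y,\omega)\in[1,3\cdot4^N]$ computed by a circuit of size $\mathrm{poly}(d)$.*

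**Proof:** Take the parity formula on $m$ bits, and replace each literal by an AND of $m$ ORs, each of $m$ fresh variables. This is $F$. For $s\in\{0,1\}^m$, let $c(s)$ assign to the $m^2$ variables replacing a literal the value of that literal on $s$. Changing at most $d$ bits of $c(s)$ changes none of the ANDs of ORs. Hence $F(c(s)\oplus e)$ is the parity of $s$ whenever $|e|\le d$.

Let $\nu_0$ be the indicator of the union of the balls of radius $d$ about the points $c(s)$. These balls are disjoint, since $m^2>2d$. To compute $\nu_0$, read a candidate $s$ from the ANDs of ORs and check the distance to $c(s)$. If $\varphi$ is $d$-local and $e$ is fixed, then $\varphi(c(s)\oplus e)$ depends on at most $d$ bits of $s$, and so is orthogonal to the signed parity of $s$. Summing over $e$ shows that $\nu_0F^\pm$ is $d$-null.

We next give positive weight to the remaining points. Fix $c=c(s)$ for some $s$ of odd parity. A $d$-local $\varphi$ has degree at most $d$, so
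$$\varphi(c\oplus z)=\sum_{T\subseteq z,\ |T|\le d}\ \sum_{e\subseteq T}(-1)^{|T|-|e|}\varphi(c\oplus e).\tag{1}$$
Put
$$\psi_{T,z}(c\oplus e)=[e\subseteq T\subseteq z]\,[|T|\le d]\,(-1)^{|T|-|e|}F^\pm(c\oplus z),$$
and let $\psi=\sum_{T,z}\psi_{T,z}$. Multiplying (1) by $F^\pm(c\oplus z)$ and summing over $z$ shows that $F^\pm-\psi$ is $d$-null.

Each $\psi_{T,z}$ is supported on the ball about $c$, where $\nu_0=F^\pm=1$. For $\omega=(T,z)$, the integer
$$Q(y,\omega)=1+4^N\bigl(\nu_0(y)-\psi_{T,z}(y)\bigr)$$
therefore lies in the stated range. Its average is $\nu=1+4^N\nu_0-\psi$, and
$$\nu F^\pm=(F^\pm-\psi)+4^N\nu_0F^\pm$$
is $d$-null. ■

A single occurrence of an input $y_j$ can impose a bound $y_j\le h_j$, but not an equality. We therefore express $\nu$ as a mixture of product weights subject to such bounds.

**Lemma 2** *Let $\theta\ge3\cdot8^N$ be a ratio of integers having $\mathrm{poly}(d)$ bits. There is a circuit weight $\mu$ on $\{0,1\}^N$ such that, for all $y$,*
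$$\nu(y)=\theta^{|y|}\sum_{h\supseteq y}\mu(h).\tag{2}$$

**Proof:** By Möbius inversion, (2) holds for
$$\mu(h)=\sum_{y\supseteq h}(-1)^{|y|-|h|}\theta^{-|y|}\nu(y).$$
This is the average, over $y\in\{0,1\}^N$ and $\omega$, of
$$\theta^{-|h|}Q(h,\omega)+2^N[y\supsetneq h]\,(-1)^{|y|-|h|}\theta^{-|y|}Q(y,\omega).$$
The first term is at least $\theta^{-|h|}$, and the second has magnitude at most $3\cdot8^N\theta^{-|h|-1}$. Their sum is thus nonnegative. Multiplying it by the $N$th power of the numerator of $\theta$ gives an integer computed by a circuit of size $\mathrm{poly}(d)$. ■

### 3.2. Stage II: realizing a weighting with a read-twice formula

Let $W$ be a nonzero circuit weight on $\{0,1\}^M$. We first realize $W$ by a system of small constraints, and then convert the system into a formula.

#### 3.2.1. A constraint system that reveals little

**Lemma 3** *There is a system of $\mathrm{poly}(d)$ constraints, each on one, two or three Boolean unknowns, whose unknowns include $u_1,\dots,u_M$. Every unknown occurs in a constraint, and a uniformly random solution has the following properties:*

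1. *The distribution of $u$ is proportional to $W$.*
2. *For any $j\le d$ constraints, the joint distribution of their unknowns, given $u$, depends only on a fixed set of at most $j$ bits of $u$.*

**Proof:** Let $\Gamma(u,\omega)$ be the circuit for $W$. We may assume that its gates are binary NANDs and that it has no unused inputs in $\omega$. For each input or gate $p$, introduce $2d+1$ unknowns called *shares*, and let $z_p$ stand for their sum over $\mathrm{GF}(2)$. Consider the equations

- $u_i+z_p=0$, where $p$ is the input carrying $u_i$;
- $z_p+z_qz_{q'}+1=0$, where $p$ is a gate with inputs $q,q'$;
- $z_p+1=0$, where $p$ is the output.

Each accepted pair $(u,\omega)$ corresponds to the same number of solutions. Given this pair, any $2d$ shares are uniform and independent.

Expand each equation, without cancellation, as $\tau_1+\dots+\tau_L=0$. Each term is a constant, a bit $u_i$, or a product of at most two shares. Also $L>d$. Introduce a fresh unknown $e_{ij}$ for each edge of the complete graph on $\{1,\dots,L\}$, and replace the equation by the *vertex equations*
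$$\sum_{j\ne i}e_{ij}=\tau_i\qquad(1\le i\le L).\tag{3}$$
On a connected graph, such equations are solvable exactly when their right sides sum to zero, and the number of solutions is then independent of the right sides. So this replacement does not change the distribution of $u$ and the shares.

Now fix $u$ and all the shares, and let $V$ be a proper subset of the vertices of one graph. Take any assignment to the edges meeting $V$ that satisfies (3) on $V$. The remaining equations form a system of the same kind on a nonempty complete graph, with right sides summing to zero. All such assignments therefore have equally many extensions. It follows that the distribution of the edges meeting $V$ depends only on the values $\tau_i$ for $i\in V$. Edges of different graphs are independent.

Finally, break each vertex equation into small constraints by introducing its partial sums. The first equals $\tau_i$, each later one adds an edge, and the last equals zero. These new unknowns are determined by $\tau_i$ and the edges at $i$. Part 1 follows.

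For part 2, any $j\le d$ constraints come from at most $j$ vertices, and these form a proper subset of each graph. The terms at these vertices involve at most $j$ bits of $u$ and at most $2d$ shares. Given $u$, the shares are uniform. The distribution of the relevant edges and partial sums depends only on the values of these terms. ■

#### 3.2.2. From constraints to a formula

**Lemma 4** *There is a Boolean formula $H(a,w)$ of size $\mathrm{poly}(d)$ in which each variable of $a$ occurs at most twice and each of $w_1,\dots,w_M$ occurs once. In every satisfying assignment, $a$ determines a string $u\in\{0,1\}^M$. A uniformly random satisfying assignment has the following properties:*

1. *The distribution of $u$ is proportional to $W$.*
2. *Given $a$, the string $w$ is a uniformly random subset of $u$.*
3. *The distribution of any $j\le d$ variables of $a$, given $u$, depends only on a fixed set of at most $j$ bits of $u$.*

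**Proof:** Take the system of Lemma 3, and let $V_R$ be the set of unknowns in constraint $R$. For every $R$, every $\alpha\in\{0,1\}^{V_R}$ (satisfying $R$ or not), and every $\xi\in V_R$, introduce a variable $a_{R,\alpha,\xi}$. We call it a *vote* for $\xi=\alpha_\xi$. Let $w_i$ be an additional vote for $u_i=1$, and let a new variable $a_i$ be an additional vote for $u_i=0$. The string $a$ consists of all votes other than the $w_i$.

Write $Z_{\xi,b}$ for the OR of all votes for $\xi=b$, and define
$$H=\Bigl(\bigwedge_R\ \bigvee_{\alpha\text{ satisfying }R}\ \bigwedge_{\xi\in V_R}a_{R,\alpha,\xi}\Bigr)\wedge\bigwedge_\xi\neg\bigl(Z_{\xi,0}\wedge Z_{\xi,1}\bigr).$$
The numbers of occurrences are as claimed.

In a satisfying assignment, the first part of $H$ gives every unknown a true vote from $a$, and the second part forbids conflicting true votes. The votes thus define an assignment $\beta$ to the unknowns, and $\beta$ satisfies every constraint.

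Conversely, fix a solution $\beta$. The satisfying assignments that define $\beta$ are exactly those in which all votes disagreeing with $\beta$ are 0, and all votes $a_{R,\beta|V_R,\xi}$ are 1. The other variables are free. Their number is
$$M+\sum_R|V_R|\bigl(2^{|V_R|-1}-1\bigr),$$
which does not depend on $\beta$. Hence $\beta$ is a uniformly random solution, which proves part 1.

Given $\beta$, all votes are independent, and $w_i$ is free exactly when $u_i=1$. This proves part 2. The distribution of $a_{R,\alpha,\xi}$ depends only on $\beta|V_R$, and that of $a_i$ only on $u_i$. Part 3 now follows from Lemma 3. ■

### 3.3. Stage III: hiding the constraints

It would not suffice to feed $w$ directly to $F$. A few votes would reveal that some $w_i$ is free, and its influence on $F$ could then be measured. We therefore split each bound $h_j$ into $m$ pieces.

Let $M=Nm$, and arrange $u$ and $w$ in $N$ rows of length $m$. Let $h_j(u)=1$ if row $j$ of $u$ has an even number of zeros, and $h_j(u)=0$ otherwise. Put
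$$\ell=3N+2m+1,\qquad\theta=\frac{2^\ell-1}{2^{2m-1}}\ge3\cdot8^N.$$
Take $\mu$ from Lemma 2, and take $H$ from Lemma 4 for the circuit weight $W(u)=\mu(h(u))$. For $1\le j\le N$, let $Y_j$ be the OR of $\ell$ fresh variables $z_{j1},\dots,z_{j\ell}$. Define
$$C=H\wedge\bigwedge_{j=1}^N\Bigl(\neg Y_j\vee\bigwedge_{i=1}^m w_{ji}\Bigr),$$
$$A=C\wedge F(Y_1,\dots,Y_N),\qquad B=C\wedge\neg F(Y_1,\dots,Y_N).$$
In each of $A$ and $B$, a variable $w_{ji}$ occurs once in $H$ and once in the rest of $C$. A variable $z_{ji}$ occurs once in $C$ and once below $F$. Thus $A$ and $B$ are mutually exclusive read-twice formulas of size $\mathrm{poly}(d)$.

**Lemma 5** *The formulas $A$ and $B$ are satisfiable, and $A-B$ is $d$-null.*

**Proof:** Both formulas vanish when $H=0$, so we condition on $H=1$. Then $A-B$ is a function of $(w,z)$, and $z$ is uniform and independent of $(a,w)$.

Let $\varphi$ be $d$-local. By parts 2 and 3 of Lemma 4, its conditional expectation given $(u,w,z)$ depends on at most $d$ bits of $(u,w,z)$. By linearity, we may replace $\varphi$ by a product $\prod_j\varphi_j$ with the following properties. The factor $\varphi_j$ depends only on row $j$ of $u$, $w$ and $z$, and it involves at most $d$ columns of $(u,w)$. At most $d$ factors differ from the constant 1.

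The distribution of $h=h(u)$ is proportional to $\mu$. Given $h$, the rows are independent, and row $j$ of $u$ is uniform on its parity class. For bits $h_j$ and $y_j$, let
$$e_j(h_j,y_j)=\mathbf E\Bigl[\varphi_j\cdot[Y_j=y_j]\cdot\bigl[y_j\le\textstyle\bigwedge_iw_{ji}\bigr]\ \Big|\ h_j\Bigr].$$
Any $d$ columns of a row have the same distribution in the two parity classes, so $e_j(0,0)=e_j(1,0)$. If $h_j=0$, then row $j$ of $u$ contains a zero, and hence so does row $j$ of $w$. Thus $e_j(0,1)=0$. We can therefore write
$$e_j(h_j,y_j)=2^{-\ell}\,\theta^{y_j}\,[y_j\le h_j]\,\lambda_j(y_j)$$
for a function $\lambda_j$ that does not depend on $h_j$.

If $\varphi_j=1$, then $e_j(1,0)=2^{-\ell}$ and
$$e_j(1,1)=(1-2^{-\ell})\,2^{-(m-1)}\,2^{-m}=2^{-\ell}\theta,$$
so $\lambda_j=1$. Hence $\lambda(y)=\prod_j\lambda_j(y_j)$ is $d$-local. Up to a positive factor, $\mathbf E[(A-B)\varphi]$ equals
$$\sum_yF^\pm(y)\lambda(y)\,\theta^{|y|}\sum_{h\supseteq y}\mu(h)=\sum_yF^\pm(y)\lambda(y)\nu(y)=0,$$
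by (2) and Lemma 1.

The same calculation with $\varphi=1$ shows that $\mathbf E[A]$ is a positive multiple of $\sum_yF(y)\nu(y)$. Thus $\mathbf E[B]=\mathbf E[A]>0$. ■

### 3.4. Consequences for the method of moments

If two read-once formulas have the same moments through order two, then Schapire's algorithm, given these moments, outputs a hypothesis within $\epsilon$ of both. Since $\epsilon$ is arbitrary, they compute the same function. Lemma 5 shows that no fixed order suffices for read-twice formulas. The formulas $A$ and $B$ are rarely true, but this is easily remedied.

**Theorem 1** *For every $d\ge1$ the following hold under the uniform distribution.*

1. *There are two satisfiable, mutually exclusive read-twice Boolean formulas of size $\mathrm{poly}(d)$ with the same moments through order $d$.*
2. *For every $\epsilon>0$ there is a finite set of read-twice Boolean formulas, all with the same moments through order $d$, such that every hypothesis has error at least $1/2-\epsilon$ on one of them.*

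**Proof:** Part 1 is Lemma 5. For part 2, take $k$ disjoint sets of variables. For $b\in\{0,1\}^k$, let $A_b$ be the conjunction that applies $A$ to the $i$th set if $b_i=1$, and $B$ otherwise. These $2^k$ formulas are mutually exclusive and have a common mean $\alpha\in(0,2^{-k}]$. Let $L$ be least with $(1-\alpha)^L\le1/2$. Let $f_b$ be the OR of $L$ copies of $A_b$ on disjoint variables, using the same variables for every $b$.

Suppose we replace one copy of $A$ in $f_b$ by $B$. The function changes by $A-B$ times a function of the other variables, and this product is $d$-null. So all the $f_b$ have the same moments through order $d$.

Their common mean is within $\alpha$ of $1/2$. For $b\ne b'$, the covariance of $f_b$ and $f_{b'}$ is $(1-2\alpha)^L-(1-\alpha)^{2L}\le0$. Their average $\bar f$ thus has variance at most $2^{-k}/4$. The error of any hypothesis, averaged over $b$, is at least
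$$\mathbf E\min(\bar f,1-\bar f)=\tfrac12-\mathbf E\bigl|\bar f-\tfrac12\bigr|\ge\tfrac12-2^{-k}-2^{-k/2-1}.$$
Take $k$ sufficiently large. ■

### 3.5. Consequences for statistical queries

Theorem 1 does not make read-twice formulas hard to learn, since the variables of $C$ are still visible in the moments. To hide them, we use $A$ and $B$ together.

An *$(r,d)$-switch* is a Boolean formula $G(x,t)$ in which the variable $t$ occurs once, each $x_i$ occurs at most $r$ times, and
$$v(x)=G(x,0)+G(x,1)-1$$
is $d$-null and not identically zero. When $v(x)\ne0$, the output is decided by $x$. Otherwise it is $t$ or $\neg t$. For
$$G=A\vee(t\wedge\neg B)\tag{4}$$
we have $v=A-B$. So there is a $(4,d)$-switch of size $\mathrm{poly}(d)$.

A switch may rarely decide its output, but in a long chain of switches one almost surely does. The rest of the next proof is the standard Fourier argument of Blum et al. (1994).

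**Lemma 6** *Let $n$ be sufficiently large, and suppose there is an $(r,d)$-switch with $d\ge1$ and with $s\le\frac14\log n$ variables $x_i$. Let $\tau=n^{-d/8}$. For every algorithm making at most $1/\tau$ statistical queries of tolerance at least $\tau$, there are a read-$r$ Boolean target on $n$ variables and a valid oracle for which the algorithm reaches error at most $1/2-\tau$ with probability at most $8/\sqrt n$.*

**Proof:** Since $v$ is nonzero and $d$-null, we have $d<s$. Also $\delta=\Pr[v\ne0]\ge2^{-s}\ge n^{-1/4}$. Let $L=\lceil n^{1/4}d\ln n\rceil$, and form the read-$r$ formula
$$f=G\bigl(x^1,G(x^2,\dots G(x^L,0)\dots)\bigr)$$
on $sL\le\sqrt n$ variables. Let $g(x)$ be the expectation of $f^\pm(x)$ when the final 0 is replaced by a fair coin. Then
$$g=\sum_{i=1}^Lv(x^i)\prod_{j<i}\bigl(G(x^j,1)-G(x^j,0)\bigr).$$
Each summand is $d$-null. Moreover, $|g|\le1$ and
$$\mathbf E|f^\pm-g|\le(1-\delta)^L\le n^{-d}\le\tau/2.$$

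Place the variables of $f$ among $x_1,\dots,x_n$ by a random injection $\pi$, obtaining $f_\pi$ and $g_\pi$. Fix $q:\{0,1\}^n\to[-1,1]$. By the Cauchy–Schwarz inequality,
$$\mathbf E[qg_\pi]^2\le\sum_{S\subseteq\mathrm{range}(\pi),\ |S|>d}\hat q(S)^2.$$
A set $S$ lies in the range of $\pi$ with probability at most $n^{-|S|/2}$. The right side therefore has expectation at most $n^{-(d+1)/2}$, and Markov's inequality gives
$$\Pr_\pi\bigl[\,|\mathbf E[qf_\pi^\pm]|>\tau\,\bigr]\le4\tau^{-2}n^{-(d+1)/2}.\tag{5}$$

The expectation of any query can be written $\mathbf E[q_0]+\mathbf E[q_1f_\pi^\pm]$, where $q_0$ and $q_1$ are functions of $x$ and $|q_1|\le1$. Let the oracle answer $\mathbf E[q_0]$ whenever this is valid, and the true value otherwise.

Fix the algorithm's coins, and consider the run in which every answer is $\mathbf E[q_0]$. Its queries and its hypothesis $h$ do not depend on $\pi$. Apply (5) to each $q_1$ and to $h^\pm$. Except with probability $8\tau^{-3}n^{-(d+1)/2}\le8/\sqrt n$, this run is the actual run, and its error is
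$$\tfrac12-\tfrac12\mathbf E[h^\pm f_\pi^\pm]\ge\tfrac12-\tfrac\tau2.$$
Averaging over the coins and then fixing $\pi$ proves the lemma. ■

The switch (4) satisfies the hypothesis of Lemma 6 with $d=(\log n)^{\Omega(1)}$. This gives our main result.

**Theorem 2** *There is a constant $c>0$ such that the following holds for all large $n$, with $K=n^{(\log n)^c}$. No algorithm making at most $K$ statistical queries of tolerance at least $1/K$ learns every read-four Boolean formula on $n$ variables to error $1/2-1/K$ under the uniform distribution with probability $2/3$.*

We close the section by showing that two reads do not suffice for a switch.

**Lemma 7** *There is no $(2,2)$-switch.*

**Proof:** We prove a more general statement by induction on size. Let $G$ read each $x_i$ at most twice and $t$ at most once, and let $g=(G(x,0)+G(x,1))/2$. Suppose that, under some product distribution of full support, conditioning on at most two variables never changes the mean of $g$. We claim that $g$ is constant.

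We may assume that gates are binary, that negations occur at the leaves, and that constants have been eliminated. The claim is immediate if there is no gate.

Suppose some gate has two literals of $x$ as inputs. If they involve the same variable, the formula can be shortened. Otherwise, after complementing variables and the output if necessary, the gate is $x_1\wedge x_2$. Setting $x_2=0$ leaves at most one effective occurrence of $x_1$, so $g$ becomes nondecreasing or nonincreasing in $x_1$. Its two conditional means are equal, so it does not depend on $x_1$ when $x_2=0$. The same holds with the variables exchanged. Hence $g$ depends on them only through $x_1\wedge x_2$. Set $x_2=1$, give $x_1$ the distribution of $x_1\wedge x_2$, and apply the inductive hypothesis.

Otherwise, the only gate with two leaf inputs is the one reading $t$. The gates then form a path, and the output gate has a literal of $x$ as an input. One value of this literal forces the output. So the mean of $g$ is 0 or 1, and $g$ is constant. ■

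## 4. Lower bounds for arbitrary algorithms

In the *$(k,\eta)$-parity problem* there is an unknown set $S\subseteq\{1,\dots,n\}$ of size $k$. An example is a uniform $z\in\{0,1\}^n$, labeled by $\bigoplus_{i\in S}z_i$, with the label flipped independently with probability $\eta$. The goal is to find $S$ with probability at least $2/3$. For fixed $\eta>0$, the algorithms known to us take time $n^{\Omega(k)}$; see Valiant (2015). Feldman et al. (2009) reduce the learning of juntas to this problem with $\eta$ close to $1/2$. In the reductions below, $k$ and $\eta$ are constants, and $O(\cdot)$ may depend on them.

Let $X=(X_1,\dots,X_n)$ consist of $n$ blocks of bits of equal length. A block is *constant* if all its bits are equal. If all blocks $X_i$ with $i\in S$ are constant, let $v_S(X)$ be $1$ or $-1$ according as the parity of their values is odd or even. Otherwise let $v_S(X)=0$. Write $\delta=\Pr[v_S\ne0]$.

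**Lemma 8** *Consider two sources of examples $(X,\ell)$ with $X$ uniform. In the first, $\mathbf E[\ell^\pm\mid X]=(1-2\eta)v_S(X)$, where $S$ is chosen once, uniformly at random. In the second, $\ell$ is a fair coin. If the acceptance probabilities of some test on these sources differ by at least $\gamma$, then the $(k,\eta)$-parity problem can be solved with $O(n\gamma^{-2}\log n)$ runs of the test.*

**Proof:** Given a parity example $(z,\ell)$, choose each block $X_i$ uniformly. If it is constant, overwrite all its bits with $z_i$. Then $X$ is uniform. Given $X$, the bits $z_i$ of the nonconstant blocks are uniform and independent. So this conversion produces the first source for the given $S$, and it turns fair labels into fair labels.

To decide whether $i\in S$, replace $z_i$ by a fresh random bit in every example. The labels become fair if $i\in S$, and the distribution is unchanged otherwise. Before each run of the test, apply a fresh random permutation to the coordinates, which makes $S$ uniform, and then convert the examples. Estimate the acceptance probability to within $\gamma/5$, and compare it with a similar estimate for fair labels. ■

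### 4.1. Read-four real formulas

In a real formula, LIN gates can cancel the visible effect of a constraint directly.

**Lemma 9** *Let $p$ be a real formula, and let $a,b,y,a'$ be Boolean variables. There is a real formula computing*
$$\tfrac12+\tfrac14\,[a\le b\le y\le a']\,\bigl(p-\tfrac12\bigr)$$
*that uses $p$ once, together with two occurrences each of $a$ and $a'$, four of $b$, and three of $y$.*

**Proof:** Define
$$p_1=\bigl(p\wedge\neg(y\wedge\neg a')\bigr)\vee(b\wedge\neg y),\qquad p_2=\frac12\Bigl(p_1+y\cdot\frac{1+b-a'}2\Bigr),$$
$$p_3=p_2\wedge\neg(a\wedge\neg b),\qquad p_4=\frac14+\frac{p_3}2+\frac14(1-b)\cdot\frac{1+a}2.$$
All the affine maps used are valid LIN gates, and the numbers of occurrences in $p_4$ are as stated. Put $J=[b\le y\le a']$ and $J'=[a\le b]\,J$. Then, successively,
$$p_1=\tfrac12+J\bigl(p-\tfrac12\bigr)+\tfrac12b(1-y)-\tfrac12y(1-a'),$$
$$p_2=\tfrac14(1+b)+\tfrac12J\bigl(p-\tfrac12\bigr),$$
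$$p_3=\tfrac12-\tfrac14(1-b)(1+a)+\tfrac12J'\bigl(p-\tfrac12\bigr),$$
$$p_4=\tfrac12+\tfrac14J'\bigl(p-\tfrac12\bigr).\qquad■$$

Use blocks of $6k$ variables, named $a_j,b_j,y_j$ with $j$ taken modulo $2k$. Start from the parity formula on $S$, replacing the occurrences of its $i$th variable by distinct variables $y_j$ of block $i$. For each block in $S$ and each $j$, apply Lemma 9 to $(a_j,b_j,y_j,a_{j+1})$. The inequalities for a block form a cycle, so they all hold exactly when the block is constant. The result is a read-four real formula $p$ with
$$p^\pm=4^{-2k^2}v_S.\tag{6}$$

### 4.2. Read-five Boolean formulas

Now use blocks of $4k$ variables. The statement that all blocks in $S$ are constant has the read-twice formula
$$C_S=\bigwedge_{i\in S}\Bigl(\bigwedge_jX_{ij}\vee\bigwedge_j\neg X_{ij}\Bigr).$$
Let $P$ be the parity formula on $S$, with its occurrences replaced by distinct variables from the first halves of the corresponding blocks. Define $P'$ in the same way from the second halves. Put $A_S=C_S\wedge P$ and $B_S=C_S\wedge\neg P'$. These formulas are mutually exclusive, they read each variable at most five times in total, and $A_S-B_S=v_S$.

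Complementing any block in $S$ negates $v_S$, so $v_S$ is $(k-1)$-null. Thus (4), applied to $A_S$ and $B_S$, gives a $(5,k-1)$-switch on $4k^2$ variables. Lemma 6 yields the following.

**Corollary 1** *For read-five Boolean formulas, Theorem 2 holds with $K=n^{c\sqrt{\log n}}$, for some constant $c>0$.*

For a reduction from noisy parity, a Boolean formula must also supply the noise. For a positive integer $D$, a *node* is the formula
$$G_S=(A_S\wedge\neg E)\vee\bigl(t\wedge\neg(B_S\wedge\neg E')\bigr),$$
where $E$ and $E'$ are each the AND of $D$ further inputs. We call $t$ the *main input* and the other $2D$ the *side inputs*. Each occurs once. If all of them are independent fair coins, then
$$\mathbf E[G_S^\pm\mid X]=(1-2^{-D})\,v_S(X).\tag{7}$$

For $j\le0$, let $f_j$ be a fresh variable, called a *seed*. For $j\ge1$, let $f_j$ be a node whose main input is a copy of $f_{j-1}$ and whose side inputs are copies of $f_{j-D}$. Every node in this tree has its own $n$ blocks of variables and its own set $S$. The formula $f_j$ is read-five.

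**Lemma 10** *For every $k$ and every constant $a\ge1$, there is a constant $D$ with the following property. For each $n$ there is a $j$ such that $f_j$ has $O(n)$ nodes and seeds, and resampling all its seeds changes its value with probability at most $n^{-a}$.*

**Proof:** By (7) and induction, every $f_j$ is unbiased. The main and side inputs of each node are therefore independent fair bits. Flipping the main input flips the node with probability $1-\delta(1-2^{-D})\le1-\delta/2$. Flipping a side input does so with probability at most $2^{1-D}$.

Let $I_j$ be the sum, over the seeds of $f_j$, of the probability that flipping the seed flips $f_j$. Let $T_j$ be the number of seeds. Both equal 1 for $j\le0$. Since different inputs of a node use disjoint variables,
$$I_j\le(1-\delta/2)I_{j-1}+4D2^{-D}I_{j-D},\qquad T_j=T_{j-1}+2D\,T_{j-D}.$$
Put $\rho=1-\delta/4\ge3/4$ and $\lambda=\rho^{-1/a}>1$. Choose $D$ so large that
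$$4D2^{-D}\le(\delta/4)\rho^{D-1}\qquad\text{and}\qquad\lambda^{-1}+2D\lambda^{-D}\le1.$$
Induction gives $I_j\le\rho^j$ and $T_j\le\lambda^{j+D}$ for all $j>-D$.

Take the least $j$ with $\rho^j\le n^{-a}$. Then $T_j=O(n)$, and there are fewer nodes than seeds. Resampling the seeds one at a time shows that the value changes with probability at most $I_j$. ■

### 4.3. The reductions

**Theorem 3** *The following hold for learning from random examples under the uniform distribution.*

1. *Suppose read-four real formulas can be learned with a model of probability in polynomial time. Then there is a constant $b$ such that, for every $k$ and every rational $\eta<1/2$, the $(k,\eta)$-parity problem can be solved in time $O(n^b)$.*
2. *Suppose read-five Boolean formulas can be weakly learned in polynomial time. Then there is a constant $b$ such that, for every $k$, there is a constant $\eta>0$ for which the $(k,\eta)$-parity problem can be solved in time $O(n^b)$.*

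**Proof:** In each case we construct a test for Lemma 8. The learner is stopped if it exceeds its time bound.

For part 1, let $\kappa=4^{-2k^2}(1-2\eta)$. With probability $1-4^{-2k^2}$, replace each label by a fair coin. The first source then supplies examples of $(1+\kappa v_S)/2$. This is a read-four real formula, obtained from (6) by one unary LIN gate. Run the learner with $\epsilon=\kappa\delta/4$. If it succeeds, its hypothesis satisfies
$$\mathbf E[h^\pm\ell^\pm]\ge\kappa^2\delta-2\epsilon\kappa=\kappa^2\delta/2.$$
For fair labels this expectation is zero. A constant number of fresh examples distinguishes the two cases with constant advantage. The number of variables is $6kn$ and $\epsilon$ is constant, so the exponent of $n$ does not depend on $k$ or $\eta$.

For part 2, let $b_0$ be the exponent of the weak learner. Take $f=f_j$ from Lemma 10 with $a=3b_0+1$, choosing the sets $S$ independently and uniformly. It has $O(n^2)$ variables, which for large $n$ we pad to $n^3$. Put $\gamma_0=n^{-3b_0}$.

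Let $\mathcal T$ run the learner, estimate the error of its hypothesis on $O(\gamma_0^{-2})$ fresh examples, and accept if the estimate is below $1/2-\gamma_0/2$.

Number the nodes $1,\dots,R$ so that each comes after the nodes feeding it. In *source $i$*, the instance is uniform, and the label is computed by $f$ with one change: all seeds, and the outputs of nodes $1,\dots,i$, are replaced by hidden fair coins, fresh for each example.

A label from source 0 differs from the value of $f$ with probability at most $\gamma_0/n$. The learner reads at most $1/\gamma_0$ examples, so with probability at least $1-1/n$ all of them are labeled by $f$. With a large enough constant in the number of test examples, $\mathcal T$ therefore accepts source 0 with probability at least $0.6$ for large $n$. Source $R$ has fair labels, and is accepted with probability at most $0.1$.

Sources $i-1$ and $i$ differ only at node $i$. In source $i-1$, the main and side inputs of this node are hidden coins that feed nothing else. By (7), its variables and output are distributed as in the first source of Lemma 8, with $\eta=2^{-D-1}$. In source $i$ they are distributed as in the second.

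Our test chooses $i$ uniformly from $\{1,\dots,R\}$, and chooses the sets $S$ of the other nodes. It uses each given example $(X,\ell)$ as the variables and output of node $i$, simulates the rest, and runs $\mathcal T$. By telescoping, its acceptance probabilities on the two sources differ by at least $1/(2R)=\Omega(1/n)$. Lemma 8 now gives a running time whose exponent depends only on $b_0$. ■

## 5. Conclusion and open problems

We have shown that Schapire's theorem leaves little room for repeated variables, even on the uniform distribution. Moments of bounded order fail at two reads, and all efficient statistical query algorithms fail at four. If sparse noisy parities are hard in the sense of Theorem 3, then all polynomial-time algorithms fail at four reads for real formulas and at five for Boolean formulas.

We have not determined whether read-twice or read-thrice formulas can be learned in polynomial time. Lemma 7 shows that our route to a statistical query bound is closed for two reads, but it gives no algorithm. Do $(3,d)$-switches exist for every $d$? Can the hardness of read-four Boolean formulas be extended to arbitrary algorithms under a standard assumption?

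Finally, the formulas in Theorem 2 have large depth, and the lower bound is only quasi-polynomial. Are bounded-read Boolean formulas of constant depth learnable in polynomial time? Are those of arbitrary depth learnable in quasi-polynomial time?
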